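# The Price of Stragglers in Private Federated Learning with Fresh Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lightweight private federated learning (FL) hides uploads with correlated masks that are drawn afresh in each round and never recovered. We determine the best accuracy of such protocols, allowing arbitrary keys, encoders and decoders, and any number of adaptive rounds on the same data. We assume that straggler sets are i.i.d. across rounds with a known law, and that privacy also covers late uploads. A single number $\Phi$, defined by the straggler law, then governs the error. Under $\rho$-concentrated differential privacy, the optimal squared error of aggregation over a large input range is $\Phi$ times that of a trusted server's Gaussian mechanism, up to a factor that tends to 1 as $\rho\to0$. For exchangeable stragglers, pairwise plus individual Gaussian noise attains $\Phi$ once the rounds are reweighted, and $\Phi$ is a harmonic mean over the straggler count. In that case we also obtain the minimax rates of convex and strongly convex learning for $\rho\le1$.

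## I. Introduction

### A. Background and Motivations

In FL with an untrusted server, differential privacy (DP) can be enforced by independent noise at each of the $N$ clients. The aggregate then has $N$ times the noise variance that a trusted server would need. Secure aggregation removes this factor, but it needs a recovery phase when some clients straggle [2], [3].

Hong, Lin and Duan [1] asked for a private scheme that is accurate and straggler-resilient without this overhead. Their LightDP-FL adds fresh pairwise and individual Gaussian noise in every round and tolerates the masks that fail to cancel. They tune the two variances to the distribution of the number $S$ of stragglers. This leaves two questions.

- **Other masks.** Could nonlinear encoders or more elaborate keys be much more accurate?
- **Many rounds.** Training reuses the data, and different clients straggle each time. Could an adaptive server exploit this to approach the accuracy of a trusted server?

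A converse for one round does not answer the second question. After the first round, the clients' data are dependent given the server's view, and later rounds may use that dependence.

### B. Contributions

We answer both questions for *fresh-key protocols*, in which no secret randomness outlives its round. Straggler sets are i.i.d. across rounds. Except in item 5, privacy covers late uploads, as it does under the per-round worst-case accounting of [1].

1. **A converse for any number of rounds.** We bound the total influence of the clients on any output of the protocol (Theorem 1).
2. **The optimal constant.** For every straggler law, stragglers multiply the aggregation error over a large input range by an explicit number $\Phi$. The two bounds differ by the factor $(e^{2\rho}-1)/(2\rho)$ (Theorem 2).
3. **A harmonic-mean law.** For exchangeable stragglers, the noise of LightDP-FL attains $\Phi$, but its equal weighting of rounds generally does not (Proposition 2). For the uniform straggler count used in [1], reweighting gains an unbounded factor as the range of the count grows.
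4. **Optimal learning rates.** For exchangeable stragglers and $\rho\le1$, convex learning has the rates of a trusted server with budget $\rho/\Phi$ (Theorem 3).
5. **Uploads that never arrive.** If only on-time uploads must be private and clients straggle independently with probability $p\le1/2$, a weaker penalty remains (Theorem 4).

**Table I. Noise variance relative to a trusted server**

| Work | Protocols covered by the converse | Rounds | Relative variance |
|---|---|---|---|
| Local noise [13], [14] | No shared secrets | Many | Order $N$ |
| CorDP-DME [8] | Additive Gaussian noise, linear decoding | One | Order $S+1$, for $S\le N/2$ |
| LightDP-FL [1] | No converse | Many | At least $\mathbb E[S]$ (Section V-D) |
| This paper | All fresh-key protocols | Any number | $\Phi$ |

Section II reviews related work, Section III gives the model, and Section IV gives the scheme. Section V contains the results, with most proofs deferred to the appendices. Section VI concludes.

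## II. Related Work

### A. Masking and Secure Aggregation

**Recovery.** SecAgg [2], Dordis [3] and Willow [4] keep secrets until the set of contributors is known, and then use them to unmask the sum. They lie outside our model.

**Correlated noise.** Cancelling Gaussian noise appears in CAPE [5], GOPA [6] and Decor [7]. The closest result to ours is by Vithana et al. [8], who find the optimal Gaussian covariance and linear decoder for one round with dropouts and colluders. Pathegama et al. [9] reach the central cost under pure DP without dropouts. Our converse restricts neither the form of the messages nor the number of rounds.

### B. Lower Bounds under DP

Optimal rates are known with a trusted server [11], [12] and with independent local randomness [13], [14]. We borrow four ideas.

- A server that holds extra messages can decode from many subsets of them, as is known from ad hoc secure computation [10].
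- The telescoping step in Lemma 1 is the performance-difference identity of Kakade and Langford [18].
- Nikolov and Tang [16] combine a $\chi^2$ bound with factorization duality to prove near-optimality of Gaussian noise among unbiased central mechanisms. See also [17].
- The learning lower bound uses the fingerprinting method [15].

The new step splits the output of an adaptive protocol into per-client statistics with small total variance. The best such split turns out to be exactly dual to the best Gaussian masking scheme.

## III. System Model and Problem Statement

### A. System Model

There are $N\ge2$ clients with datasets $x=(x_1,\dots,x_N)$, which stay fixed during training. A *fresh-key protocol* starts from a data-independent history $H_0$ and runs for any finite number $T$ of rounds. Round $t$ has three steps.

1. Keys $(R_0,R_1,\dots,R_N)$ are drawn from any joint law determined by $H_{t-1}$. Given $H_{t-1}$, they are independent of the data and of all earlier keys. The server holds $R_0$.
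2. Client $i$ uploads $Y_i^t$, an arbitrary function of $(x_i,R_i,H_{t-1})$. Write $Y_A^t=(R_0,(Y_i^t)_{i\in A})$.
3. The set $A_t$ of on-time clients is drawn from a known law $\nu$, independently of everything so far. The history becomes $H_t=(H_{t-1},A_t,Y^t_{A_t})$.

The output is a function of $H_T$. Every client is on time with positive probability. Clients may keep any state computed from their data and the history, such as momentum. As in [1], pseudorandom masks are treated as random.

For $A\sim\nu$, let $S=N-|A|$ have law $g$. We call $\nu$ *exchangeable* if $A$ is uniform given its size.

### B. Attack Model

The server is semi-honest. A straggler's upload misses the deadline but may still be read. The adversary therefore sees the *full transcript* $W_t$, consisting of $H_t$ and all uploads through round $t$. Adjacent inputs differ at one client, in the way specified for each task below.

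**Definition 1.** A protocol is *$(\varepsilon,\delta)$-DP* if $\Pr_{x'}[W_T\in E]\le e^\varepsilon\Pr_x[W_T\in E]+\delta$ for all adjacent $x,x'$ and all events $E$. It is *$\rho$-zCDP* (zero-concentrated DP [19]) if the Rényi divergence of each order $\alpha>1$ between these two laws is at most $\alpha\rho$.

If each round is private when nobody straggles, adaptive composition gives a guarantee of this form. Colluding clients also reveal their data and keys. Our lower bounds use no colluders, so they hold for any number of them.

### C. Problem Statement

**Aggregation.** Each $x_i$ lies in $[-R,R]^d$, and adjacent inputs satisfy $\|x_i-x_i'\|\le\Delta$. The goal is to estimate $\frac1N\sum_i x_i$. Let $\mathcal E^*(R)$ be the infimum of the worst-case mean squared error over all $\rho$-zCDP fresh-key protocols. A trusted server using the Gaussian mechanism has error $d\Delta^2/(2\rho N^2)$.

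**Convex learning.** Each client holds $b$ records, and all $n=Nb$ records are i.i.d. Adjacent inputs differ in one record. On the unit ball of $\mathbb R^d$, the loss $\ell(\omega,z)$ is 1-Lipschitz and $\lambda$-strongly convex in $\omega$, where $0\le\lambda\le1/2$. The goal is to minimize the expected excess population loss.

**Definition 2.** An *imputation* is a map $A\mapsto c(A)\in\mathbb R^N$ such that, for some fixed $u\in\mathbb R^N$, $c_i(A)=u_i$ whenever $i\in A$. Its values on stragglers are free. The *straggler cost* is

$$\Phi=\max\big\{\|u\|^2:\ c\text{ is an imputation with }\mathbb E[c(A)c(A)^\top]\preceq I\big\}.\tag{1}$$

Constant maps show that $\Phi\ge1$, with equality when nobody straggles.

## IV. The Proposed Scheme

### A. Generation of Noise

Fix an $N\times N$ matrix $\Sigma\succ0$ with $(\Sigma^{-1})_{ii}\le1$ for all $i$. In each round and each of the $d$ coordinates, the clients receive fresh Gaussian noise with joint covariance $\frac{T\Delta^2}{2\rho}\Sigma$. For general $\Sigma$, a dealer supplies it.

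The main case needs no dealer. For $0\le\beta<1$, let $\Sigma_\beta^{-1}=(1-\beta)I+\beta\mathbf 1\mathbf 1^\top$. Then

$$\Sigma_\beta=\sigma_{\rm U}^2I+\sigma_{\rm K}^2(NI-\mathbf 1\mathbf 1^\top),\qquad \sigma_{\rm U}^2=\frac1{1+(N-1)\beta},\qquad \sigma_{\rm K}^2=\frac{\beta\,\sigma_{\rm U}^2}{1-\beta}.$$

This is the noise of LightDP-FL. Up to the common scale, each client adds an individual term of variance $\sigma_{\rm U}^2$, and each pair shares a term of variance $\sigma_{\rm K}^2$ with opposite signs.

### B. Local Updates

Client $i$ computes a vector $\mu_i^t$ of sensitivity at most $\Delta$ and uploads it with its noise added. For aggregation, $\mu_i^t=x_i$. For learning, it is the average subgradient of the client's records, and $\Delta=2/b$.

### C. Global Aggregation

The server chooses weights $a(A)\in\mathbb R^N$, supported on $A$, with $\mathbb E[a(A)]=\mathbf 1$. It computes

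$$\hat\mu^t=\frac1N\sum_{i\in A_t}a_i(A_t)\,Y_i^t.\tag{2}$$

This is unbiased for $\frac1N\sum_i\mu_i^t$. Its Gaussian part has second moment $T\,\frac{d\Delta^2}{2\rho N^2}\,\mathbb E[a^\top\Sigma a]$. The total weight may vary between rounds, so rounds with few stragglers can count for more.

## V. Theoretical Analysis

### A. Privacy Analysis

**Proposition 1.** The scheme is $\rho$-zCDP. With a dealer, this holds against any set of colluders. With pairwise noise, it holds against $C<N$ colluders after both variances are multiplied by $N/(N-C)$.

*Proof.* A shift of norm $\Delta$ at client $i$ gives one round a Rényi divergence of $\alpha(\Sigma^{-1})_{ii}\rho/T$. These bounds add over rounds [19]. With a dealer, a colluder's noise is determined by its data and its upload, so it reveals nothing more.

With pairwise noise and $h$ honest clients, the unknown noise has covariance $\sigma_{\rm U}^2I+\sigma_{\rm K}^2(hI-\mathbf 1\mathbf 1^\top)$, up to the common scale. Its inverse has diagonal $(\sigma_{\rm K}^2+\sigma_{\rm U}^2)/(\sigma_{\rm U}^2(h\sigma_{\rm K}^2+\sigma_{\rm U}^2))\le N/h$. ∎

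### B. A Converse for All Fresh-Key Protocols

An adversary who holds all uploads of a round can ask how training would have ended under any other straggler set. Comparing the answers isolates the effect of one client. The next lemma makes this precise and uses no privacy assumption.

**Lemma 1.** Fix a protocol, a bounded real output $f=f(H_T)$, an input $x$ and an imputation $c$. There are functions $G_1,\dots,G_N$ of $W_T$, linear in $f$, such that $\mathbb E_xG_i=0$ and

$$\mathbb E_{x'}G_i=u_i\,(\mathbb E_{x'}f-\mathbb E_xf)\quad\text{for every $x'$ that differs from $x$ only at client $i$},\tag{3}$$

$$\sum_i\mathbb E_xG_i^2\le\big\|\mathbb E[cc^\top]\big\|_{\rm op}\operatorname{Var}_xf.\tag{4}$$

*Proof.* Let $V_t(h)$ be the expected output when the protocol is continued from a round-$t$ history $h$ on input $x$. This is well defined because later keys are fresh. Write $V_t=V_t(H_t)$, so that $V_T=f$ and $\mathbb EV_0=\mathbb E_xf$.

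Let $m_t(h,A)$ be the mean of $V_t(h,A,Y_A^t)$ when round $t$ is run from $h$ on $x$. Then $\sum_A\nu(A)m_t(h,A)=V_{t-1}(h)$. Define

$$D_t(A)=V_t(H_{t-1},A,Y_A^t)-m_t(H_{t-1},A),\qquad G_{i,t}=\sum_A\nu(A)\,c_i(A)\,D_t(A),$$

and $G_i=\sum_tG_{i,t}$.

Suppose the input is $x'$. If $i\notin A$, then $Y_A^t$ has the same conditional law as under $x$, so $D_t(A)$ has conditional mean zero. If $i\in A$, then $c_i(A)=u_i$. Hence

$$\mathbb E_{x'}[G_{i,t}\mid W_{t-1}]=u_i\sum_A\nu(A)\,\mathbb E_{x'}[D_t(A)\mid W_{t-1}]=u_i\,\mathbb E_{x'}[V_t-V_{t-1}\mid W_{t-1}].\tag{5}$$

Summing over $t$ gives (3).

Under $x$, the $G_{i,t}$ are martingale differences and $V_t$ is a martingale. The map $D\mapsto\sum_A\nu(A)c(A)D(A)$ from $L^2(\nu)$ to $\mathbb R^N$ has squared norm $\|\mathbb E[cc^\top]\|_{\rm op}$. So (4) follows from

$$\sum_t\sum_A\nu(A)\,\mathbb E_xD_t(A)^2=\sum_t\mathbb E_x\operatorname{Var}(V_t\mid H_{t-1},A_t)\le\sum_t\mathbb E_x(V_t-V_{t-1})^2\le\operatorname{Var}_xf.\tag{6}$$

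∎

**Theorem 1.** Let $u$ attain (1). Consider a $\rho$-zCDP fresh-key protocol with any number of rounds and a bounded real output $f$. If $x^{(i)}$ is adjacent to $x$ at client $i$ for each $i$, then

$$\sum_{i=1}^Nu_i^2\,\big(\mathbb E_{x^{(i)}}f-\mathbb E_xf\big)^2\le(e^{2\rho}-1)\operatorname{Var}_xf.$$

*Proof.* The Rényi bound of order 2 says that the $\chi^2$ divergence between the transcript laws is at most $e^{2\rho}-1$. By Cauchy–Schwarz, $(\mathbb E_{x^{(i)}}G_i)^2\le(e^{2\rho}-1)\mathbb E_xG_i^2$. Sum over $i$ and apply Lemma 1. ∎

Privacy alone gives this inequality for weights $u_i^2$ that sum to 1. Here they sum to $\Phi$.

### C. The Optimal Aggregation Error

**Lemma 2.** $\Phi=\inf\mathbb E[a^\top\Sigma a]$, where the infimum is over the pairs $(\Sigma,a)$ allowed in Section IV.

*Proof.* See Appendix A.

**Theorem 2.** For every straggler law and every $R\ge\Delta$,

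$$\frac{\Phi\,d\Delta^2}{N^2\big(\sqrt{e^{2\rho}-1}+2\sqrt{d\Phi}/\lfloor R/\Delta\rfloor\big)^2}\ \le\ \mathcal E^*(R)\ \le\ \frac{\Phi\,d\Delta^2}{2\rho N^2}.$$

*Proof.* See Appendix B.

The lower bound allows biased estimators. As $R\to\infty$, the ratio of the bounds tends to $(e^{2\rho}-1)/(2\rho)=1+O(\rho)$.

The gap closes for every $\rho$ if the guarantee must scale with the shift, so that a shift of norm $\eta\Delta$ costs $\eta^2\rho$. Gaussian schemes have this property. To see the claim, apply the lower bound to $(\eta\Delta,\eta^2\rho)$, let $\eta\to0$, and then let $R\to\infty$.

### D. Noise Variance Optimization

With $s$ stragglers, the plain average of the on-time uploads has normalized noise variance

$$v_\beta(s)=\frac{s\sigma_{\rm K}^2+\sigma_{\rm U}^2}{N-s},$$

where $v_\beta(N)=\infty$. The design in [1] minimizes the arithmetic mean of this quantity. The optimum over all protocols is given by its harmonic mean.

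**Proposition 2.**

(a) If $\nu$ is exchangeable, then

$$\Phi=\inf_{0\le\beta<1}\frac{N^2}{\mathbb E[1/v_\beta(S)]}.$$

The value at $\beta$ is attained by the noise $\Sigma_\beta$, with each round's plain average weighted in proportion to $1/v_\beta(S)$. Moreover,

$$\frac1{4\Gamma}\le\Phi\le\frac2\Gamma,\qquad\text{where }\ \Gamma=\mathbb E\Big[\frac{1-S/N}{S+1}\Big].$$

(b) If clients straggle independently with probabilities $p_i$, and $Q=\sum_ip_i/(1-p_i)$, then $Q\le\Phi\le(1+\sqrt Q)^2$. The upper bound uses only noise of the form $\Sigma_\beta$.

*Proof.* See Appendix C.

For every $\beta$,

$$N^2v_\beta(s)\ge\frac{N(1-\beta+s\beta)}{1-\beta+N\beta}\ge s.$$

So equal weighting of rounds costs at least $\mathbb E[S]$, however the two variances are tuned.

**Example 1.** Let $S$ be uniform on $\{0,\dots,\bar S\}$ with $\bar S<N$, as in [1], and let $\nu$ be exchangeable. As $\bar S\to\infty$,

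$$\Phi=(1+o(1))\,\bar S/\ln\bar S,$$

as shown in Appendix C. Equal weighting costs at least $\bar S/2$.

### E. Convergence Analysis

**Theorem 3.** Let $\nu$ be exchangeable, let $\rho\le1$, and put

$$\xi=\frac1n+\frac{d}{\rho\,\Gamma n^2}.$$

Over $\rho$-zCDP fresh-key protocols with any number of rounds, the minimax excess loss of convex learning is

$$\Theta\big(\min\{1,\ \sqrt\xi,\ \xi/\lambda\}\big),$$

with universal constants. Under $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $0<\delta\le\varepsilon/(144n)$, the lower bound holds with $\rho=\varepsilon^2$, and the upper bound holds with $\rho=\varepsilon^2/(9\ln(1/\delta))$.

*Proof.* See Appendix D.

Suppose that clients straggle independently with probability $p\in[1/N,1/2]$. The privacy term of $\xi$ then has order $pNd/(\rho n^2)$, which is $p$ times its value under independent local noise. At a constant straggler rate, fresh correlated masks therefore improve on local noise by only a constant factor.

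The last result weakens the privacy requirement.

**Theorem 4.** Let clients straggle independently with probability $p\le1/2$. Consider $T$-round fresh-key protocols for which only $H_T$ is required to be $\rho$-zCDP, with $\rho\le1$ and with the straggler sets counted as part of the randomness. If

$$k=\Big\lfloor\sqrt{\frac{pN}{72\ln(24nT)}}\Big\rfloor\ge1,$$

then the lower bound of Theorem 3 holds with $\Gamma$ replaced by $1/k$.

*Proof.* See Appendix E.

Even in this model, bringing the privacy term within a constant factor of a trusted server's requires $nT\ge e^{\Omega(pN)}$. We do not prove a matching upper bound for Theorem 4.

## VI. Conclusion

When keys are fresh and late uploads must be private, stragglers in effect divide the privacy budget by $\Phi$. For exchangeable stragglers, the pairwise noise of LightDP-FL attains this cost after a reweighting at the server.

Freshness is essential to the converse. If clients could store and resend one masked upload, the server would eventually collect all $N$ of them, and the straggler cost would vanish. The exact constant for large $\rho$ and the logarithmic gap under $(\varepsilon,\delta)$-DP remain open.

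## Appendix A: Proof of Lemma 2

All maps are restricted to the support of $\nu$. Write $\langle a,\gamma\rangle=\mathbb E[a(A)^\top\gamma(A)]$. Let $\mathcal K$ be the set of maps $\gamma$ with $\mathbb E[\gamma\gamma^\top]\preceq\operatorname{diag}(w)$ for some probability vector $w$. This set is convex and compact. Its elements are exactly the maps $\operatorname{diag}(\sqrt w)\,c$ with $\mathbb E[cc^\top]\preceq I$.

**Optimizing the noise.** Fix $a$, and put $M=\mathbb E[aa^\top]$ and $J=\Sigma^{-1}$. Minimizing $\operatorname{tr}(J^{-1}M)$ subject to $J_{ii}\le1$ is a strictly feasible convex problem. For $M,\Lambda\succeq0$,

$$\inf_{J\succ0}\big[\operatorname{tr}(J^{-1}M)+\operatorname{tr}(\Lambda J)\big]=2\operatorname{tr}(\Lambda^{1/2}M\Lambda^{1/2})^{1/2}.$$

This is proved in [20] for positive definite matrices and extends by a monotone limit. By Lagrange duality, the optimal value is the supremum of $2\operatorname{tr}(\Lambda^{1/2}M\Lambda^{1/2})^{1/2}-\operatorname{tr}\Lambda$ over diagonal $\Lambda\succeq0$.

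Write $\Lambda=\tau\operatorname{diag}(w)$ and optimize over $\tau\ge0$. The value becomes $\max_w\|\operatorname{diag}(\sqrt w)\,a\|_*^2$, where $\|\cdot\|_*$ is the nuclear norm of an operator from $L^2(\nu)$ to $\mathbb R^N$. The nuclear and operator norms are dual, so

$$\inf_\Sigma\mathbb E[a^\top\Sigma a]=\Big(\max_{\gamma\in\mathcal K}\langle a,\gamma\rangle\Big)^2.$$

**Optimizing the weights.** The allowed maps $a$ form a nonempty affine space. The minimax theorem gives $\inf_a\max_\gamma\langle a,\gamma\rangle=\max_\gamma\inf_a\langle a,\gamma\rangle$.

The inner infimum is $-\infty$ unless each $\gamma_i$ is constant on $\{A:i\in A\}$. In that case $\gamma=\operatorname{diag}(\sqrt w)\,c$ for an imputation $c$ feasible in (1), and the infimum equals $\sum_i\sqrt{w_i}\,u_i$. Changing the signs of the $c_i$, we may take $u\ge0$. The maximum over $w$ is $\|u\|$, and the maximum over $c$ is $\sqrt\Phi$. ∎

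## Appendix B: Proof of Theorem 2

**Upper bound.** Average (2) over the $T$ rounds. The error is

$$\frac{d\Delta^2}{2\rho N^2}\,\mathbb E[a^\top\Sigma a]+\frac1T\,\mathbb E\Big\|\frac1N\sum_i(a_i-1)x_i\Big\|^2.$$

The second term vanishes uniformly on the cube as $T\to\infty$. Apply Lemma 2.

**Lower bound.** Let an estimator $f$ have worst-case error $\mathcal E$. After projecting onto the cube, we may assume that $f$ is bounded. Each coordinate has bias at most $\sqrt{\mathcal E}$ in absolute value.

Put $K=\lfloor R/\Delta\rfloor$, and draw all $Nd$ entries of $x$ independently and uniformly from $\{0,\Delta,\dots,(K-1)\Delta\}$. Let $x^{ij}$ be $x$ with coordinate $j$ of client $i$ increased by $\Delta$. The biases telescope along that entry. Hence the average of $\mathbb E_{x^{ij}}f_j-\mathbb E_xf_j$ over $x$ is at least $\Delta/N-2\sqrt{\mathcal E}/K$.

Apply Theorem 1 to each $f_j$, average over $x$ using Jensen's inequality, and sum over $j$. This gives

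$$d\,\Phi\,\big(\Delta/N-2\sqrt{\mathcal E}/K\big)_+^2\le(e^{2\rho}-1)\,\mathcal E.$$

Take square roots and rearrange. ∎

## Appendix C: Proof of Proposition 2 and Example 1

**(a)** The function $a^\top J^{-1}a$ is jointly convex in $(a,J)$, so in Lemma 2 we may average over permutations of the clients. After scaling $J$ up to unit diagonal, we obtain $J=(1-\beta)I+\beta\mathbf 1\mathbf 1^\top$ with $-1/(N-1)<\beta<1$. We also obtain $a_i(A)=\pi(S)N/(N-S)$ for $i\in A$, where $\mathbb E\pi(S)=1$ and $\pi(N)=0$.

The objective is then $N^2\,\mathbb E[\pi(S)^2v_\beta(S)]$, with

$$v_\beta(s)=\frac{1-\beta+s\beta}{(1-\beta)(1+(N-1)\beta)(N-s)}.\tag{7}$$

By Cauchy–Schwarz, the minimum over $\pi$ is $N^2/\mathbb E[1/v_\beta(S)]$, attained at $\pi\propto1/v_\beta$. For $\beta<0$ and $s\le N-1$, (7) gives $v_\beta(s)\ge v_0(s)$, so negative $\beta$ can be discarded. Taking $\beta=1/2$ gives $\Phi\le2/\Gamma$.

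For the lower bound, use the imputation

$$\bar c_i(A)=1\ \text{ if }i\in A,\qquad\bar c_i(A)=-\frac{N-S}{S}\ \text{ otherwise}.\tag{8}$$

When $S\ge1$, its entries sum to zero and its squared norm is $N(N-S)/S$. By symmetry, the eigenvalues of $\mathbb E[\bar c\bar c^\top]$ are

$$Ng(0)\qquad\text{and}\qquad\frac N{N-1}\sum_{s\ge1}g(s)\frac{N-s}s.\tag{9}$$

Both are at most $4N\Gamma$. Rescaling $\bar c$ gives $\Phi\ge N/\|\mathbb E[\bar c\bar c^\top]\|_{\rm op}\ge1/(4\Gamma)$.

**(b)** Put $q_i=1-p_i$. The functions $c_i=(\mathbf 1[i\in A]-q_i)/\sqrt{p_iq_i}$ are orthonormal and have $u_i^2=p_i/q_i$. We set $c_i=0$ if $p_i=0$. Hence $\Phi\ge Q$.

The weights $a_i=\mathbf 1[i\in A]/q_i$ give $\mathbb E[a^\top\Sigma_\beta a]\le1/\beta+Q/(1-\beta)$. The infimum over $\beta$ is $(1+\sqrt Q)^2$.

**Example 1.** By (9), $1/\Phi\le(1+\ln\bar S)/(\bar S+1)$. By (7),

$$\frac1\Phi\ge(1-\beta)\,\mathbb E\frac{1-S/N}{S+1/\beta}\ge(1-\beta)\,\frac{\ln(1+\beta\bar S)-1}{\bar S+1}.$$

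Take $\beta=1/\ln\bar S$. ∎

## Appendix D: Proof of Theorem 3

**Step 1: an influence bound.** Apply Lemma 1 with the imputation (8). We claim that, if $|f|\le B$ and $x'$ is adjacent to $x$ at client $i$, then

$$|\mathbb E_{x'}f-\mathbb E_xf|\le\chi\sqrt{\mathbb E_xG_i^2}+\frac B{12n},\qquad\sum_i\mathbb E_xG_i^2\le4N\Gamma\operatorname{Var}_xf.\tag{10}$$

Here $\chi=\sqrt{e^{2\rho}-1}\le3\sqrt\rho$ under zCDP, and $\chi=8\varepsilon$ under $(\varepsilon,\delta)$-DP. The second inequality follows from (4) and (9). Under zCDP, the first follows as in Theorem 1.

Under $(\varepsilon,\delta)$-DP, put $\sigma^2=\mathbb E_xG_i^2$. Since $\mathbb E|\bar c_i|\le2$, we have $|G_{i,t}|\le4B$. Let $\tau$ be the first round at which the partial sum of the $G_{i,t}$ exceeds $B/\varepsilon$ in absolute value, or $T$ if there is none. The stopped sum $\tilde G$ satisfies

$$|\tilde G|\le5B/\varepsilon,\qquad\mathbb E_x\tilde G=0,\qquad\mathbb E_x|\tilde G|\le\sigma.$$

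Applying DP to its positive and negative parts gives $|\mathbb E_{x'}\tilde G|\le2\varepsilon\sigma+10B\delta/\varepsilon$.

By (5), $\mathbb E_{x'}\tilde G=\mathbb E_{x'}V_\tau-\mathbb E_xf$. Also $V_\tau=f$ unless $|\tilde G|>B/\varepsilon$. By Markov's inequality and DP, that event has probability at most $e\varepsilon\sigma/B+\delta$ under $x'$. Therefore

$$|\mathbb E_{x'}f-\mathbb E_xf|\le(2+2e)\varepsilon\sigma+12B\delta/\varepsilon,$$

which proves (10).

**Step 2: the privacy term.** Fix $\lambda'\in[\lambda,1/2]$ with $\lambda'>0$, and draw $\theta$ uniformly from $[-1,1]^d$. A record $z$ equals $0$ with probability $1-2\lambda'$. Otherwise it has independent $\pm1$ coordinates with mean $\theta$. Use the loss

$$\ell(\omega,z)=\frac{\lambda'}2\|\omega\|^2-\frac{\langle\omega,z\rangle}{2\sqrt d}.$$

An output $f$ in the unit ball has expected excess loss $\lambda'\alpha^2/2$, where $\alpha^2=\mathbb E\|f-\theta/\sqrt d\|^2$. Suppose $\alpha\le1/4$.

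Let $\psi(z)=(z-\theta)\mathbf 1[z\ne0]$. The score of a record with respect to $\theta_j$ is $\psi_j(z)/(1-\theta_j^2)$. Integration by parts gives

$$\sum_{l=1}^n\mathbb E\langle f,\psi(z_l)\rangle=\sum_j\mathbb E\big[(1-\theta_j^2)\,\partial_j\mathbb E[f_j\mid\theta]\big]=2\,\mathbb E\langle\theta,f\rangle\ge2\sqrt d\Big(\frac13-\frac\alpha{\sqrt3}\Big)\ge\frac{\sqrt d}3.\tag{11}$$

Let record $l$ belong to client $i$, and let $x'$ replace it by a fresh record $z'$. Since $\psi(z')$ has mean zero given $\theta$ and $x$,

$$\mathbb E\langle f,\psi(z_l)\rangle=\mathbb E\big\langle\mathbb E_{x'}f-\mathbb E_xf,\ \psi(z')\big\rangle.$$

Let $G_i\in\mathbb R^d$ collect the statistics for the coordinates of $f$. It does not depend on $z'$. For fixed $\theta$ and $z'\neq0$, apply (10) to $\langle f,\psi(z')\rangle$ with $B=2\sqrt d$. By linearity, the corresponding statistic is $\langle G_i,\psi(z')\rangle$.

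Given $z'\ne0$, the second-moment matrix of $\psi(z')$ is at most $I$. So record $l$ contributes at most $2\lambda'\chi\sqrt{\mathbb E\|G_i\|^2}+\sqrt d/(6n)$ to (11). By (10), $\sum_i\mathbb E\|G_i\|^2\le4N\Gamma\alpha^2$. Summing over records and using Cauchy–Schwarz gives

$$\frac{\sqrt d}3\le4\lambda'\chi n\alpha\sqrt\Gamma+\frac{\sqrt d}6.$$

Thus in all cases $\alpha\ge\min\{1/4,\ \sqrt d/(24\lambda'\chi n\sqrt\Gamma)\}$. The excess loss is $\Omega(\min\{\lambda',\ d/(\lambda'\rho\Gamma n^2)\})$.

**Step 3: the sampling term.** Take records $z=\pm1$ with mean $m$ or $-m$, where $m=\min\{\lambda',1/(4\sqrt n)\}$. Use the loss $\lambda'\|\omega\|^2/2-\omega_1z/2$. By Pinsker's inequality, every estimator gets the sign of the mean wrong with constant probability, which costs at least $m^2/(8\lambda')$.

Together with Step 2, this gives $\Omega(\min\{\lambda',\xi/\lambda'\})$. Choosing $\lambda'=\max\{\lambda,\min\{1/2,\sqrt\xi\}\}$ proves the lower bound.

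**Step 4: the upper bound.** First let $\lambda>0$. Use the scheme with $\beta=1/2$ and the weights of Proposition 2. The subgradient estimate (2) is unbiased, with second moment at most $C_0+T\zeta$. Here $\zeta=4d/(\rho\Gamma n^2)$, and $C_0$ bounds the noise-free part and does not depend on $T$.

Run projected subgradient descent with steps $\eta_t=2/(\lambda(t+1))$, and average the iterates with weights proportional to $t$. For a $\lambda$-strongly convex objective and unbiased subgradients with second moment at most $M$, this method has expected error at most $2M/(\lambda(T+1))$ [21]. The excess empirical loss is therefore at most $2\zeta/\lambda+o(1)$ as $T\to\infty$.

For generalization we use stability, as in [12]. Couple two runs on adjacent inputs with the same noise and stragglers, and let $e_t$ be the expected squared distance between their iterates. The noise cancels in the difference, and strong convexity gives

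$$e_{t+1}\le(1-2\eta_t\lambda)e_t+\frac{4\eta_t}n\sqrt{e_t}+4C_0\eta_t^2\le(1-\eta_t\lambda)e_t+\frac{4\eta_t}{\lambda n^2}+4C_0\eta_t^2.$$

Multiplying by $t(t+1)$ and summing yields $e_t\le4/(\lambda n)^2+16C_0/(\lambda^2t)$. Since the loss is 1-Lipschitz, the expected generalization gap is at most $2/(\lambda n)+o(1)$. For large $T$, the excess population loss is $O(\xi/\lambda)$.

For any $\lambda\ge0$, adding the regularizer $\sqrt\xi\,\|\omega\|^2/2$ and repeating the argument gives $O(\sqrt\xi)$. The bound $O(1)$ is trivial. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [19], which gives the last claim. ∎

## Appendix E: Proof of Theorem 4

It suffices to obtain (10), with $\Gamma$ replaced by $1/k$, from statistics that are linear in $f$ and depend only on $H_T$. Steps 2 and 3 of Appendix D then apply unchanged.

Put $r=\sqrt{8pN\ln(24nT)}$, so that $k=\lfloor pN/(3r)\rfloor$. Then $r\le pN/3$ and $k\le r/2$. For $pN-r\le s\le N$,

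$$\frac{g(s+1)}{g(s)}=\frac{(N-s)p}{(s+1)(1-p)}\le e^{3r/(pN)},\qquad\text{so}\qquad\frac{g(s+k)}{g(s)}\le e.$$

Let $A'$ be a uniformly random subset of $A_t$ with $k$ fewer members. Let $c_i$ equal $1$ on $A'$, $-|A'|/k$ on $A_t\setminus A'$, and $0$ elsewhere. With $S_t=N-|A_t|$ and $D_t$ as in Lemma 1, define

$$G_{i,t}=\mathbf 1[pN-r\le S_t\le N-k]\ \frac{g(S_t+k)}{g(S_t)}\ \mathbb E_{A'}\big[c_i\,D_t(A')\big],\qquad G_i=\sum_tG_{i,t}.$$

These statistics use only on-time uploads. The ratio reweights the law of $A'$ to $\nu$, restricted to sets with at least $pN-r+k$ stragglers.

Under $x$, the $G_{i,t}$ are martingale differences. As in (9), $\|\mathbb E_{A'}[cc^\top]\|_{\rm op}\le N/k$. By (6),

$$\sum_i\mathbb E_xG_i^2\le\frac{eN}k\operatorname{Var}_xf.$$

Under $x'$, identity (5) holds with $u_i=1$, except that sets with fewer than $pN-r+k$ stragglers are omitted. By the Chernoff bound, these sets have total probability at most $e^{-r^2/(8pN)}=1/(24nT)$. Since $|D_t|\le2B$, the error over all $T$ rounds is at most $B/(12n)$. The $\chi^2$ bound for $H_T$ now gives (10). ∎

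## References

[1] S. Hong, X. Lin and L. Duan, "Lightweight federated learning with differential privacy and straggler resilience," arXiv:2412.06120, 2024.

[2] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," CCS, 2017.

[3] Z. Jiang, W. Wang and R. Chen, "Dordis: Efficient federated learning with dropout-resilient differential privacy," EuroSys, 2024.

[4] J. Bell-Clark, A. Gascón, B. Li, M. Raykova and P. Schoppmann, "Willow: Secure aggregation with one-shot clients," IACR ePrint 2024/936.

[5] H. Imtiaz et al., "A correlated noise-assisted decentralized differentially private estimation protocol, and its application to fMRI source separation," IEEE Trans. Signal Processing, 2021.

[6] C. Sabater, A. Bellet and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," Machine Learning, 2022.

[7] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi and R. Guerraoui, "The privacy power of correlated noise in decentralized learning," ICML, 2024.

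[8] S. Vithana, V. R. Cadambe, F. P. Calmon and H. Jeong, "Correlated privacy mechanisms for differentially private distributed mean estimation," SaTML, 2025.

[9] M. Pathegama, S. Avasarala, V. R. Cadambe and J. Ziani, "Local differential privacy with correlated noise achieves central-DP optimal cost," arXiv:2605.30476, 2026.

[10] A. Beimel, Y. Ishai and E. Kushilevitz, "Ad hoc PSM protocols: Secure computation without coordination," EUROCRYPT, 2017.

[11] R. Bassily, A. Smith and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," FOCS, 2014.

[12] R. Bassily, V. Feldman, C. Guzmán and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," NeurIPS, 2020.

[13] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," COLT, 2019.

[14] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," ICLR, 2023.

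[15] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[16] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," ITCS, 2024.

[17] A. Edmonds, A. Nikolov and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," STOC, 2020.

[18] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," ICML, 2002.

[19] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[20] R. Bhatia, T. Jain and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," Expositiones Mathematicae, 2019.

[21] S. Lacoste-Julien, M. Schmidt and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.
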